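# Exact Minimax Limits for Guided Censored Regression without Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Guided regression for right censored data uses a model for the regression function, but corrects for censoring by smoothing in the covariate. We determine how much of this smoothing a guide can replace. Let the transformed response range over $[0,1]$, let the cumulative censoring hazard be at most $L$, and place no bound on the smoothness of the conditional distributions. For a monotone or unimodal transformation, the minimax absolute error for the mean response tends to $\frac12\tanh(L/2)$ without a guide. It tends to $\frac12\tanh(L/4)$ with a correct, equicontinuous family of guides that contains the constants. A perfect guide is thus worth exactly half the censoring hazard. We also find exact limits for oscillating transformations, for approximate guides when the transformation is monotone, and for Beran's estimator of a survival probability.

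*Key words:* Beran's estimator, minimax risk, modulus of continuity, parametric guide, right censoring, synthetic data

## 1 Introduction

A parametric guide lets a nonparametric estimator profit from a good model without depending on it; see Glad (1998). Talamakrouni *et al.* (2015) brought this idea to the estimation of $m(x)=E(\phi(Y)|X=x)$ from right censored data. Their guided local linear (GLL) estimator uses the synthetic responses of Koul *et al.* (1981), with the censoring distribution estimated as in Beran (1981). A correct guide removes the leading bias. The theory nevertheless requires four derivatives in $x$ of the conditional distribution of the observations, however good the guide is.

One may hope that this requirement is an artefact of the method. For responses that are missing at random, a correct parametric model can be fitted to the complete cases at rate $n^{-1/2}$, with no smoothness of the selection probability. We show that censoring behaves differently, and we compute the error that no estimator can avoid.

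Scale $\phi$ to range over $[0,1]$, and bound the cumulative censoring hazard by $L$. Let the guides be equicontinuous on the logit scale and include the constants. Leave the smoothness of the conditional distributions unrestricted. The minimax absolute error for $E\phi(Y)$ then has the following limits.

- Without a guide, it is $\frac12\tanh(L/2)$.
- With a correct guide and monotone or unimodal $\phi$, it is $\frac12\tanh(L/4)$. This covers the truncated mean of Talamakrouni *et al.* (2015), and the same limit holds for $m(x_0)$.
- With a correct guide and a $\phi$ that passes monotonically between 0 and 1 either $2k-1$ or $2k$ times, the guide removes exactly the fraction $1/(2k)$ of $L$.

For monotone $\phi$ we find the exact transition between the first two cases as the guide deteriorates. For a survival probability we find the worst-case error of Beran's estimator, which is strictly larger than the minimax error.

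The closest earlier work is the following. Robins & Ritov (1997) showed that uniformly consistent estimation can fail under an unknown, nonsmooth coarsening mechanism. We use the same device of assigning distributions at random to small covariate cells. Barber (2020) found sharp nonvanishing limits for distribution-free inference in uncensored binary regression. For dependent censoring, Khan & Tamer (2009) and Willems *et al.* (2025) combine a parametric model with bounds of the type of Peterson (1976). Here censoring is conditionally independent and $m$ is identified, so the obstacle is a different one.

The limit without a guide is a benchmark, close in spirit to the bounds of Aronow & Lee (2013) for bounded selection probabilities. Doubly robust methods (Rubin & van der Laan, 2007; Sandqvist, 2024) need a consistent estimate of the whole conditional distribution of the lifetime or of the censoring time, and a guide supplies neither. We know of no earlier exact minimax constants for censored regression with a correct or approximate mean model and no smoothness bounds.

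Section 2 describes the model and a new estimator. The results are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and estimation procedure

### 2.1 Definitions and notations

We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(Y,C)$ and $\delta=\mathbf I(Y\le C)$. The covariate has a fixed density $f_X$ on $[0,1]$, bounded away from zero and infinity. Given $X=x$, the nonnegative variables $Y$ and $C$ are independent, with continuous distribution functions $F(\cdot|x)$ and $G(\cdot|x)$. The known function $\phi:[0,\infty)\to[0,1]$ is constant on $(\tau,\infty)$.

Write $\sigma(z)=1/(1+e^{-z})$ and $\operatorname{logit}=\sigma^{-1}$. Fix $0<L<\infty$ and put $\gamma=e^{-L}$. Let $\mathcal M$ be a known family of guides $\mu:[0,1]\to(0,1)$. For $0\le D\le\infty$, let $\mathcal P(L,D)$ be the set of laws for which $0<m<1$ and, for some $\mu\in\mathcal M$,

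$$1-G(\tau|x)\ge\gamma,\qquad|\operatorname{logit}m(x)-\operatorname{logit}\mu(x)|\le D/2\qquad\text{for all }x.$$

The guide is correct when $D=0$ and carries no information when $D=\infty$. The minimax risk for a real functional $\Psi(m)$ is

$$R_n(\Psi;L,D)=\inf_{\hat\Psi}\sup_{P\in\mathcal P(L,D)}E_P|\hat\Psi-\Psi(m)|.$$

It is nonincreasing in $n$. Its limit, denoted by $R(\Psi;L,D)$, is therefore a lower bound at every sample size.

### 2.2 Synthetic data with fixed weights

Suppose that $[0,\infty)$ is divided into consecutive intervals $I_1,\dots,I_r$, with $I_r\supset(\tau,\infty)$. Let $v_0,\dots,v_r$ alternate between 0 and 1, and let $\phi$ be nondecreasing on $I_j$ if $v_j=1$ and nonincreasing if $v_j=0$. Put

$$k=\lceil r/2\rceil,\qquad\lambda=L/(2k),\qquad\ell=2(L-\lambda).$$

For $y\in I_j$ and $s\in\{0,1\}$, let $i_s(y)$ be the index $i\in\{j-1,j\}$ with $v_i=s$. The value $\phi(Y)$ is observed when $\Delta=\max\{\delta,\mathbf I(T>\tau)\}$ equals one. Define two synthetic responses,

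$$Y^*_1=\Delta\,\phi(T)\,e^{\lambda i_1(T)},\qquad Y^*_0=\Delta\,\{1-\phi(T)\}\,e^{\lambda i_0(T)}.\tag{1}$$

The weights correspond to a working censoring hazard that spends $\lambda$ on each monotone piece of $\phi$. They involve no estimate of $G$.

Divide $[0,1]$ into $M$ equal cells. Let $\hat p(x)$ be the sum of the $Y_1^*$ over the cell containing $x$, divided by the corresponding sum of the $Y_0^*+Y_1^*$, with $0/0=1/2$. Define

$$\Gamma(p;\alpha,\alpha')=\tfrac12\{\sigma(\operatorname{logit}p-\alpha)+\sigma(\operatorname{logit}p+\alpha')\},$$

extended by continuity to $p\in\{0,1\}$. The estimators of $m(x)$ and $E\phi(Y)$ are

$$\hat m(x)=\Gamma(\hat p(x);\ell/2,\ell/2)\qquad\text{and}\qquad n^{-1}\sum_{i=1}^n\hat m(X_i).\tag{2}$$

## 3 Asymptotic results

We use the following conditions.

**Assumption 1.**

(A.1) *$\phi$ has $r$ monotone pieces, as in Section 2.2.*

(A.2) *For every $\varepsilon>0$ there are nonempty open intervals $J_0<\dots<J_{2k-1}$ on which $\phi$ is alternately within $\varepsilon$ of 0 and of 1, starting with either value.*

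(A.3) *The family $\{\operatorname{logit}\mu:\mu\in\mathcal M\}$ is equicontinuous.*

**Assumption 2.** *$\mathcal M$ contains every constant in $(0,1)$.*

For $r\le2$, condition (A.2) is essentially a choice of scale. The survival indicator $\mathbf I(y>\tau)$ and the restricted lifetime $\min(y,\tau)/\tau$ have $r=1$. The truncated lifetime $(y/\tau)\mathbf I(y\le\tau)$ has $r=2$.

Condition (A.3) holds for any jointly continuous model $m(x,\theta)\in(0,1)$ with a compact parameter set. It still holds if corrections with a bounded derivative are added on the logit scale.

### 3.1 Estimation with a correct guide

The first result treats a general family of guides and a general functional. As in Donoho & Liu (1991), the answer is a modulus of continuity:

$$\omega(t)=\sup\{|\Psi(\mu)-\Psi(\mu')|:\ \mu,\mu'\in\mathcal M,\ \|\operatorname{logit}\mu-\operatorname{logit}\mu'\|_\infty\le t\}.$$

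**Theorem 1.** *Suppose that Assumption 1 holds with $r\le2$, that $\mathcal M$ is compact in the supremum norm, and that $\Psi$ is continuous on $\mathcal M$. Then*

$$R(\Psi;L,0)=\tfrac12\,\omega(L).$$

In the limit, the problem is as hard as recovering $\Psi(m)$ from $\operatorname{logit}m$ after an adversary has perturbed it by at most $L/2$. The next result shows how the shape of $\phi$ enters.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\Psi(m)$ be $m(x_0)$, for some $x_0\in[0,1]$, or $Em(X)$. Then*

$$R(\Psi;L,0)=\frac12\tanh\Big\{\Big(1-\frac1{2k}\Big)\frac L2\Big\}.\tag{3}$$

*The estimators (2) attain this limit whenever $M\to\infty$ and $M/n\to0$.*

**Remark 1.** The laws in our lower bounds satisfy $\inf_xP(T>\tau|X=x)>0$. Their conditional densities are infinitely differentiable in $(y,x)$, provided in Theorem 1 that the guides are. Each law thus meets the follow-up and differentiability conditions of Talamakrouni *et al.* (2015). Only a common bound on the derivatives is absent. The results of that paper concern a fixed law, and Theorem 2 shows that no estimator can make them uniform without some such restriction.

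The least favourable laws have densities that grow with $n$. The following proposition shows that little changes under a large fixed bound.

**Proposition 1.** *Let $\phi(y)=\mathbf I(y>\tau)$, let Assumption 2 hold, and fix an integer $K\ge2$. Restrict $\mathcal P(L,0)$ to laws under which $Y$ and $C$ have conditional densities bounded by $4K/\tau$. For every $n$, the minimax risk for $m(x_0)$ is at least $\frac12\tanh(L_K/4)$, where $e^{-L_K}=\gamma+(1-\gamma)/K$.*

### 3.2 Estimation with an approximate guide

When $D>0$ the function $m$ may be discontinuous. We therefore estimate $E\phi(Y)$, which is the least squares parameter of a constant guide.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\Psi(m)=Em(X)$. Then*

$$R(\Psi;L,\infty)=\tfrac12\tanh(L/2).$$

*If $r=1$, then for every $D\ge0$,*

$$R(\Psi;L,D)=\frac{a(1+b)}{2(1+a^2b)},\qquad a=\tanh(L/4),\quad b=\tanh(D/4).\tag{4}$$

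Comparing with (3), a correct guide has exactly the effect of multiplying $L$ by $1-1/(2k)$.

### 3.3 The limit for estimators of Beran's type

The estimators (2) protect against the worst case and are generally inconsistent at a fixed law. We now show that this cannot be avoided if the minimax limit is to be reached.

Take $\phi(y)=\mathbf I(y>\tau)$. Call a sequence of estimators of $m(x_0)$ *Kaplan–Meier consistent* if it converges in probability to $P(Y>\tau)$ whenever $X$, $Y$ and $C$ are mutually independent, $Y$ and $C$ have smooth densities, and $P(T>\tau)>0$. This is required whatever the censoring hazard. Estimators built on Beran's, including the GLL estimator, make no use of $L$ and are designed to have this property. Define

$$S_-(\theta)=(\gamma\theta)^{(1-\theta)/(1-\gamma\theta)},\qquad S_+(\theta)=S_-(\theta)^\gamma,$$

$$\beta(L)=\sup_{0<\theta<1}\max\{S_+(\theta)-\theta,\ \theta-S_-(\theta)\}.$$

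**Theorem 4.** *Let $\phi(y)=\mathbf I(y>\tau)$ and suppose that Assumptions 1 and 2 hold. Every Kaplan–Meier consistent sequence satisfies*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P(L,0)}E_P|\hat m_n(x_0)-m(x_0)|\ge\beta(L).$$

*For Beran's estimator with equal weights on the cell of $x_0$, the supremum tends to $\beta(L)$ if $M\to\infty$ and $M/n\to0$. Moreover, $\beta(L)>\frac12\tanh(L/4)$ for every $L>0$, and $\beta(L)\to1$ as $L\to\infty$.*

The proof rests on a sharp inequality, Lemma 5. If all strata of a population have survival probability $\theta$ and follow-up probability at least $\gamma$, the pooled Kaplan–Meier limit lies in $[S_-(\theta),S_+(\theta)]$.

## 4 Examples

### 4.1 Logistic guides

Let $r\le2$ and $m(x,\theta)=\sigma(\theta_0+\dots+\theta_qx^q)$, with $q\ge1$ and $\theta$ in a sufficiently large cube. By Chebyshev's theorem, the largest leading coefficient of a polynomial of degree $q$ bounded by $L$ on $[0,1]$ is $2^{2q-1}L$. Theorem 1 therefore gives the limiting minimax error $4^{q-1}L$ for $\theta_q$. For the slope of a correctly specified linear logistic model, it is exactly $L$.

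### 4.2 Size of the limits

Table 1 evaluates the formulas of Section 3.

*Table 1: Limiting worst-case absolute error, by the largest allowed value of $G(\tau|x)$.*

| $1-\gamma$ | Correct guide, $r\le2$ | $D=1$, $r=1$ | Correct guide, $r=3,4$ | No guide | $\beta(L)$ |
|---|---|---|---|---|---|
| 20% | 0.028 | 0.035 | 0.042 | 0.056 | 0.049 |
| 40% | 0.064 | 0.079 | 0.095 | 0.125 | 0.116 |
| 80% | 0.191 | 0.230 | 0.270 | 0.333 | 0.391 |

In these cases the estimator (2) has roughly half the worst-case error of Beran's estimator.

## 5 Conclusion

A guide for the regression function cannot replace smoothness in the correction for censoring. For the usual transformations, a perfect guide is worth half the cumulative censoring hazard, and synthetic responses with fixed weights extract this value. For a survival probability, Kaplan–Meier consistent estimators do strictly worse. We have not determined the exact limit when $0<D<\infty$ and $\phi$ is not monotone.

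## Appendix: Proofs

Below, $c$ denotes a constant that depends only on $L$ and $f_X$. A *smooth law* is one with a compactly supported $C^\infty$ density. Let $\varepsilon_M$ be the supremum, over $\mu\in\mathcal M$ and over the cells, of the oscillation of $\operatorname{logit}\mu$ on a cell. By (A.3), $\varepsilon_M\to0$. Replacing $(\phi,\mathcal M)$ by $(1-\phi,1-\mathcal M)$ gives an equivalent problem.

We begin with two lemmas for the upper bounds.

**Lemma 1.** *Under (A.1), every law in $\mathcal P(L,\infty)$ satisfies*

$$\Big|\log\frac{E(Y_1^*|X=x)}{E(Y_0^*|X=x)}-\operatorname{logit}m(x)\Big|\le\frac\ell2.$$

*Proof.* Work conditionally on $X=x$. The function

$$g(y)=E(\Delta|Y=y)=P(C\ge y\text{ or }C>\tau)$$

is nonincreasing, with values in $[\gamma,1]$. In (1) we may replace $T$ by $Y$.

Define a random index $N$ as follows. Given $Y=y$, it equals $i_1(y)$ with probability $\phi(y)$ and $i_0(y)$ otherwise. Then $P(v_N=1)=m(x)$. On $I_j$, the probability that $N=j$ is nondecreasing in $y$. Chebyshev's association inequality gives

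$$E\{g(Y)|Y\in I_j,N=j-1\}\ge E\{g(Y)|Y\in I_j,N=j\}.$$

Here and below, events of probability zero are omitted. The values of $g$ on $I_j$ are also at least its values on later intervals. Hence $g_i=E\{g(Y)|N=i\}$ is nonincreasing in $i$ and lies in $[\gamma,1]$.

Now $EY_1^*/m(x)$ is an average of the numbers $e^{\lambda i}g_i$ with $v_i=1$. Likewise, $EY_0^*/\{1-m(x)\}$ is an average of those with $v_i=0$. If $i>j$ and $v_i\ne v_j$, then $i-j$ is odd, so $1\le i-j\le2k-1$. Thus

$$\lambda-L\le\log\frac{e^{\lambda i}g_i}{e^{\lambda j}g_j}\le(2k-1)\lambda=L-\lambda.$$

The ratio of the two averages therefore lies between $e^{-\ell/2}$ and $e^{\ell/2}$. □

Let $p(x)$ be the population version of $\hat p(x)$, in which both sums are replaced by their expectations.

**Lemma 2.** *We have $E|\hat p(x)-p(x)|\le c(M/n)^{1/2}$. If $0\le\alpha,\alpha'\le L$ and*

$$-\alpha-\varepsilon\le\operatorname{logit}\theta-\operatorname{logit}p(x)\le\alpha'+\varepsilon,$$

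*then*

$$E|\Gamma(\hat p(x);\alpha,\alpha')-\theta|\le\frac12\tanh\frac{\alpha+\alpha'}4+\frac\varepsilon4+c(M/n)^{1/2}.$$

*Both statements also hold when $\lambda$ is replaced by 0 in (1).*

*Proof.* Let $A$ and $W$ be the numerator and denominator of $\hat p(x)$, each divided by $n$. Since $A=\hat pW$ and $0\le\hat p\le1$,

$$|\hat p-p|\le(|A-EA|+|W-EW|)/EW.$$

We have $EW\ge\gamma\inf f_X/M$, and both variances are at most $c/(nM)$. This proves the first claim.

The function $\Gamma(\cdot;\alpha,\alpha')$ is $e^L$-Lipschitz. Its value at $p$ is the midpoint of the image under $\sigma$ of an interval of length $\alpha+\alpha'$. This image has length at most $\tanh\{(\alpha+\alpha')/4\}$. Since $\sigma'\le1/4$, the point $\theta$ is within $\varepsilon/4$ of it. □

For the lower bounds we may assume that $\phi$ is near 0 on $J_j$ for even $j$, and near 1 for odd $j$. We first describe a finite model. Take *sites* $0,\dots,2k-1$ and order the symbols

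$$0^-<0<0^+<1^-<1<1^+<\dots<\infty.$$

- A *stratum* consists of a lifetime and an independent censoring time. The lifetime is a site. The censoring time is one of the symbols $j^\pm$ or $\infty$, and it equals $\infty$ with probability at least $\gamma$.
- The *mean* of a stratum is the probability that its lifetime is odd.
- A *scheme* is a finite mixture of strata.
- The *table* of a scheme is the law of $(Z,\delta)$, where $Z$ is the smaller of the two times with its superscript erased.

Given $\varepsilon$, choose points $t_j$ and a variable $U$ with a smooth law such that the support of $t_j+U$ lies in $J_j$. Suppose that a scheme is given for each $x$. Let $Q$ be the following law of $(T,\delta,X)$. Draw $X$ from $f_X$, draw $(Z,\delta)$ from the table at the midpoint of the cell of $X$, and put $T=t_Z+U$ with $U$ independent. The schemes enter $Q$ only through their tables.

**Lemma 3.** *Let $D<\infty$ and $\mu\in\mathcal M$. Suppose that all strata of the scheme at $x$ have means within logit distance $D/2$ of $\mu(x)$. For all small $\varepsilon$, and then all large $M$, there is a prior $\Pi$ on $\mathcal P(L,D)$ under which the law of the observed sample is within total variation distance*

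$$3n\sqrt\varepsilon+cn^2/M$$

*of $Q^{\otimes n}$. If neither $\mu$ nor the scheme depends on $x$, and the scheme has overall mean $\bar\mu$, then also*

$$\int|E_P\phi(Y)-\bar\mu|\,d\Pi(P)\le\varepsilon+cM^{-1/2}.$$

*Proof.* *Step 1: continuous times.* Let $V$ have a smooth law in $(-1,1)$. For $u$ in the support of $U$, replace site $j$ by the law of $t_j+u+\eta V$, and replace $j^\pm$ by the law of $t_j+u+\eta(V\pm2)$. Replace $\infty$ by a fixed smooth law to the right of $\tau$ and of all these laws. For small $\eta$, the order of the symbols is preserved and the three laws at site $j$ lie in $J_j$.

A stratum $z$ now becomes a pair $(F_{z,u},G_{z,u})$. We have $G_{z,u}(\tau)\le1-\gamma$, and $\int\phi\,dF_{z,u}$ is within $\varepsilon$ of the mean of $z$. Average the law of $(T,\delta)$ over $z$ and $u$. Since translation is continuous in $L^1$, we can choose $\eta$ so that, for every scheme, this average is within total variation distance $\varepsilon$ of the law of $(t_Z+U,\delta)$.

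*Step 2: exact means.* Choose $\zeta>0$ such that

$$\sigma(\operatorname{logit}\mu(x)+e)\in[2\zeta,1-2\zeta]\qquad\text{for all $x$ and all }|e|\le D/2.$$

Choose smooth laws $F_-$ and $F_+$, both charging $(\tau,\infty)$, with $\int\phi\,dF_-<\zeta$ and $\int\phi\,dF_+>1-\zeta$. Assume $2\sqrt\varepsilon<\zeta$.

Independently for each cell $l$, with midpoint $x_l$, draw a stratum $z_l$ from the scheme at $x_l$ and a copy $u_l$ of $U$. Write the mean of $z_l$ as $\sigma(\operatorname{logit}\mu(x_l)+e_l)$, and put $m_l(x)=\sigma(\operatorname{logit}\mu(x)+e_l)$. For large $M$ and $|x-x_l|\le1/M$, the value $m_l(x)$ is within $2\varepsilon$ of $\int\phi\,dF_{z_l,u_l}$. Define

$$F_l(\cdot|x)=(1-\sqrt\varepsilon)F_{z_l,u_l}+\sqrt\varepsilon\,[\{1-q_l(x)\}F_-+q_l(x)F_+],$$

with $q_l(x)$ chosen so that $\int\phi\,dF_l(\cdot|x)=m_l(x)$. The mean required of the bracket is within $2\sqrt\varepsilon$ of $m_l(x)$. Hence $q_l(x)\in[0,1]$. Note that $q_l$ is an affine function of $m_l$.

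*Step 3: gluing.* Take a $C^\infty$ partition of unity $(\chi_l)$, with $\chi_l$ supported within $1/M$ of $x_l$. Choose it so that, outside a set of $X$-probability at most $\varepsilon$, each $\chi_l$ is the indicator of cell $l$. Put

$$F(\cdot|x)=\sum_l\chi_l(x)F_l(\cdot|x),\qquad G(\cdot|x)=\sum_l\chi_l(x)G_{z_l,u_l}.$$

Then $m=\sum_l\chi_lm_l$, so this random law belongs to $\mathcal P(L,D)$. It has the properties listed in Remark 1. Let $\Pi$ be its distribution.

With probability at least $1-n\varepsilon-cn^2/M$, the covariates avoid the exceptional set and fall in distinct cells. Given such covariates, the pairs $(T_i,\delta_i)$ are independent under the mixture. Each has a law within $\varepsilon+\sqrt\varepsilon$ of its conditional law under $Q$. This proves the first claim.

For the second claim, $E_P\phi(Y)$ is within $\varepsilon$ of a weighted average of the independent means of the $z_l$. This average has expectation $\bar\mu$ and variance at most $c/M$. □

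We use Lemma 3 through the two-point argument. If two laws of the sample are at total variation distance $d$, every estimator satisfies

$$E|\hat\Psi-\psi|+E'|\hat\Psi-\psi'|\ge(1-d)|\psi-\psi'|.$$

Suppose that two families of schemes have the same tables, and that $\Psi(m)$ concentrates at $\psi$ and at $\psi'$ under the two priors. Keeping $n$ fixed, let $M\to\infty$ and then $\varepsilon\to0$. We obtain

$$R_n\ge|\psi-\psi'|/2.\tag{5}$$

When $D=0$, we have $m=\mu$ under $\Pi$, so the concentration is automatic.

**Proof of Theorem 1.** Let $\theta\le\theta'$ be at logit distance at most $L$, and put

$$g=\frac{1-\theta'}{1-\theta},\qquad g'=\frac{g\theta}{\theta'}.$$

Then $\gamma\le g'\le g\le1$. Consider two strata on the sites 0 and 1. The first has mean $\theta$, and its censoring time is $0^-$ with probability $1-g$. The second has mean $\theta'$, and its censoring time is $0^+$ with probability $1-g'$. Here and below, the remaining censoring mass is at $\infty$.

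Both strata produce deaths of mass $1-\theta'$ at site 0 and $g\theta$ at site 1. All other mass is censored at site 0, so the tables agree. If $\|\operatorname{logit}\mu-\operatorname{logit}\mu'\|_\infty\le L$, apply this construction at each $x$ to the smaller and the larger of $\mu(x)$ and $\mu'(x)$. By (5), $R_n\ge\omega(L)/2$.

For the upper bound, note that $\ell=L$. Fix $\varepsilon>0$ and $M$ with $\varepsilon_M<\varepsilon/2$, and let

$$\hat{\mathcal M}=\{\mu\in\mathcal M:\|\operatorname{logit}\mu-\operatorname{logit}\hat p\|_\infty\le L/2+\varepsilon\}.$$

Estimate $\Psi(m)$ by the average of the largest and smallest values of $\Psi$ on $\hat{\mathcal M}$, or by a fixed constant if this set is empty.

Lemma 1 gives $\|\operatorname{logit}m-\operatorname{logit}p\|_\infty\le L/2+\varepsilon_M$. By compactness, $m$ and hence $p$ are uniformly bounded away from 0 and 1. Lemma 2 then shows that $P(m\in\hat{\mathcal M})\to1$ uniformly. Since $\Psi$ is bounded, $R\le\omega(L+2\varepsilon)/2$. Compactness also makes $\omega$ right-continuous, and we let $\varepsilon\to0$. □

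**Proof of Theorem 2.** The right side of (3) equals $\frac12\tanh(\ell/4)$. By Lemmas 1 and 2,

$$E|\hat m(x)-m(x)|\le\tfrac12\tanh(\ell/4)+\varepsilon_M/4+c(M/n)^{1/2}\qquad\text{for all }x.$$

The vector of cell frequencies has expected $L^1$ error at most $(M/n)^{1/2}$. Hence

$$E\Big|n^{-1}\sum_i\hat m(X_i)-\int\hat m(x)f_X(x)\,dx\Big|\le(M/n)^{1/2}.\tag{6}$$

This proves the upper bound for both functionals.

For the lower bound, put $\theta'=\sigma(\ell/2)$, $\theta=1-\theta'$ and $\rho=e^{-\lambda}$. Then

$$\gamma\theta'=\rho\theta,\qquad\theta/\theta'=\rho^{2k-1}.\tag{7}$$

Define $d_{2k-1}=0$ and

$$d_j=(1-\gamma)\theta'\sum_{i=j}^{2k-2}(-1)^{i-j}\rho^i,\qquad0\le j\le2k-2.$$

Since $\rho<1$, the $d_j$ are nonnegative. They satisfy $d_j+d_{j+1}=(1-\gamma)\theta'\rho^j$. We construct two schemes whose tables, before normalization, have death mass $\theta\rho^j$ and censored mass $d_j$ at every site $j$.

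For $0\le j\le2k-2$, let the stratum $\mathcal S_j$ have weight $\rho^j$. Its lifetime is $j$ with probability $\theta$ and $j+1$ with probability $\theta'$. Its censoring time is finite with probability $1-\gamma$, divided between $j^+$ and $(j+1)^-$ in the ratio $d_j:d_{j+1}$. By (7), this stratum produces exactly the required masses at the sites $j$ and $j+1$. Its mean is $\theta'$ for even $j$ and $\theta$ for odd $j$.

The first scheme consists of $\mathcal S_0,\mathcal S_2,\dots,\mathcal S_{2k-2}$. These strata cover each site once, and all have mean $\theta'$.

The second scheme consists of $\mathcal S_1,\mathcal S_3,\dots,\mathcal S_{2k-3}$ and one further stratum, which covers the sites 0 and $2k-1$. Its lifetime is 0 with probability $\theta'$ and $2k-1$ with probability $\theta$, so its mean is $\theta$. Its weight is $\theta/\theta'+d_0$, of which $d_0$ is censored at $0^-$. By (7), it produces death masses $\theta$ and $\theta\rho^{2k-1}$, as required. Its censoring probability is at most $1-\gamma$, because

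$$d_0\le1-\gamma\le\frac{1-\gamma}\rho=\frac{1-\gamma}\gamma\cdot\frac\theta{\theta'}.$$

The tables agree, and therefore so do the total weights. After normalizing, (5) gives $R_n\ge(\theta'-\theta)/2=\frac12\tanh(\ell/4)$. □

**Proof of Proposition 1.** Cut $(0,\tau)$ into $2K$ equal slots, and fix in each a smooth law with density at most $4K/\tau$. Use two translates of such a law for the lifetimes beyond $\tau$ and for the still later censoring times. Put $\theta'=\sigma(L_K/2)$ and $\theta=1-\theta'$.

In the first population, stratum $i=1,\dots,K$ has weight 1 and survival probability $\theta'$, with deaths in slot $2i-1$. For $i<K$, its censoring time falls in slot $2i$ with probability $1-\gamma$. Stratum $K$ is uncensored.

In the second population, stratum $i$ has survival probability $\theta$, again with deaths in slot $2i-1$. Its uncensored weight is $\theta/\theta'$. For $i>1$, an additional weight $(1-\gamma)\theta'$ is censored in slot $2i-2$. The censoring probability is at most $1-\gamma$, since $\gamma\le e^{-L_K}\le\theta/\theta'$.

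Both populations have death mass $\theta$ in each odd slot and censored mass $(1-\gamma)\theta'$ in each of the slots $2,4,\dots,2K-2$. Their surviving masses are $K\theta'e^{-L_K}$ and $K\theta^2/\theta'$, which are equal. The pooled laws of $(T,\delta)$ thus coincide exactly.

Assign strata to cells at random and glue them as in Step 3 of Lemma 3. This preserves the means and the density bound. The two-point argument gives the lower bound $(\theta'-\theta)/2$. □

For Theorem 3 we need an inequality of a classical kind. Its constant appears in the confounding bound of Yanagawa (1984) and in the hyperbolic form of Birkhoff's contraction theorem in Cohen & Fausti (2023). We include a proof.

**Lemma 4.** *If $1\le f\le w^2$ and $1\le g\le u^2$ are random variables, with $u,w\ge1$, then*

$$\frac{E(fg)}{Ef\,Eg}\le\Big(\frac{1+uw}{u+w}\Big)^2.$$

*Proof.* Put $A=w^2-1$ and $B=u^2-1$, which we may assume positive. The variables $(f-1)/A$ and $(g-1)/B$ lie in $[0,1]$. Call their means $s$ and $t$. By symmetry assume $s\le t$, so that their covariance is at most $s(1-t)$. Then

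$$\frac{E(fg)}{Ef\,Eg}-1\le\frac{As}{1+As}\cdot\frac{B(1-t)}{1+Bt}\le\frac{AB\,t(1-t)}{(1-t+w^2t)(u^2t+1-t)}\le\frac{AB}{(u+w)^2}.$$

The last step is the Cauchy–Schwarz inequality. Finally, $AB+(u+w)^2=(1+uw)^2$. □

**Proof of Theorem 3.** For $D<\infty$, put

$$u=e^{L/2},\qquad w=e^{D/2},\qquad\kappa(D)=2\log\frac{1+uw}{u+w}.$$

Then $\tanh\{\kappa(D)/4\}=ab$, and the right side of (4) equals $\frac12\tanh[\{L+\kappa(D)\}/4]$. Also $0\le\kappa(D)\le L$, and $\kappa(D)\to L$ as $D\to\infty$.

*Upper bound.* Use $\hat p$ with $\lambda$ replaced by 0. Fix a cell, and let $\theta$ be the mean of $m(X)$ on it. Let $P_1$ and $P_0$ be the laws on the cell with densities proportional to $mf_X$ and $(1-m)f_X$. Define

$$g_1(x)=\frac{E\{\Delta\phi(Y)|X=x\}}{m(x)},\qquad g_0(x)=\frac{E[\Delta\{1-\phi(Y)\}|X=x]}{1-m(x)}.$$

Both functions lie in $[\gamma,1]$, so

$$\operatorname{logit}p-\operatorname{logit}\theta=\log\frac{\int g_1\,dP_1}{\int g_0\,dP_0}\in[-L,L].\tag{8}$$

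For $D=\infty$, take $\hat m=\Gamma(\hat p;L,L)$. Lemma 2, averaged over the cells, and (6) give $R\le\frac12\tanh(L/2)$.

Now let $r=1$ and $D<\infty$. We may assume that $\phi$ is nondecreasing, so that $g_1\le g_0$ by the proof of Lemma 1. The logarithm of $dP_1/dP_0$ has oscillation at most $D+\varepsilon_M$. Apply Lemma 4 under $P_0$ to suitable multiples of $dP_1/dP_0$ and $g_0$. It shows that (8) is at most $\kappa(D+\varepsilon_M)$. Taking $\hat m=\Gamma(\hat p;\kappa(D),L)$ and using the continuity of $\kappa$ proves the upper bound in (4).

*Lower bound.* This part is valid for every $r$. Put $W=u^2w+2u+w$, $\theta=(u+w)/W$ and $\theta'=1-\theta$. The first scheme has two strata.

- One has lifetime masses $u^2w/W$ and $u/W$ at the sites 0 and 1. Its censoring time is $0^-$ with probability $1-\gamma$.
- The other has lifetime masses $u/W$ and $w/W$ at these sites, and is uncensored.

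The means of these strata have logits $-L/2\mp D/2$. The constant guide $\sigma(-L/2)$ is therefore admissible, and the overall mean is $\theta$. Since $\gamma=u^{-2}$, the death masses are $\theta$ at site 0 and $(u^{-1}+w)/W=\gamma\theta'$ at site 1.

The second scheme is a single stratum with mean $\theta'$, whose censoring time is $0^+$ with probability $1-\gamma$. It has the same table. Since $\theta'/\theta=e^{\{L+\kappa(D)\}/2}$, inequality (5) gives

$$R_n\ge\tfrac12(\theta'-\theta)=\tfrac12\tanh[\{L+\kappa(D)\}/4].$$

Letting $D\to\infty$ completes the case without a guide. □

For Theorem 4, consider any distribution of $X$. Put

$$\bar H(t)=P(T>t),\qquad H_1(t)=P(T\le t,\delta=1),\qquad\Lambda(t)=\int_0^t\frac{dH_1}{\bar H}.$$

The pooled Kaplan–Meier limit is $S^*=e^{-\Lambda}$.

**Lemma 5.** *If $1-F(\tau|x)=\theta\in(0,1)$ and $1-G(\tau|x)\ge\gamma$ for all $x$, then $S_-(\theta)\le S^*(\tau)\le S_+(\theta)$.*

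*Proof.* Put $\pi=(1-\theta)/(1-\gamma\theta)$. The population is a mixture of groups indexed by pairs $(y,s)$ with $y\le\tau$. Within a group, $Y=y$ with probability $1-\theta$, and otherwise $Y>\tau$. Independently, $C=s$ with probability $1-\gamma$, and otherwise $C>\tau$. There are three types of group.

1. If $s<y$, censorings of mass $1-\gamma$ precede deaths of mass $\gamma(1-\theta)$. Deaths form the share $\gamma\pi$ of the exits in $[0,\tau]$.
2. If $y\le s\le\tau$, deaths of mass $1-\theta$ precede censorings of mass $\theta(1-\gamma)$. Deaths form the share $\pi$.
3. If $s>\tau$, the only exits in $[0,\tau]$ are deaths, of mass $1-\theta$.

The pooled exit measure of each type is continuous, since it is dominated by the law of $T$.

To bound $\Lambda(\tau)$ from below, turn type 2 into type 3. This raises $\bar H$ and leaves $H_1$ unchanged on $[0,\tau]$. If $q$ is the resulting proportion of type 3, then $\bar H(\tau)=\theta\{\gamma+q(1-\gamma)\}$. Since $1/\bar H$ is nondecreasing, deaths account for at least the share $\gamma\pi$ of the contribution of type 1 to $-\int_0^\tau d\bar H/\bar H$. Using also $1/\bar H\ge1$ for type 3, we get

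$$\Lambda(\tau)\ge-\gamma\pi\log\bar H(\tau)+(1-\gamma\pi)q(1-\theta)\ge-\gamma\pi\log(\gamma\theta).$$

The last step uses $\log(1+z)\le z$ and $\pi(1-\gamma)=(1-\gamma\pi)(1-\theta)$.

To bound $\Lambda(\tau)$ from above, return to the original population and delete the censored subjects of type 1. This lowers $\bar H$ and leaves $H_1$ unchanged. What remains of a type 1 group is a multiple of a type 3 group. Renormalizing does not change $\Lambda$, so we may assume that only types 2 and 3 occur, the latter in proportion $q$.

Deaths account for at most the share $\pi$ of the contribution of type 2. Also, $\bar H(t)$ is at least $\bar H(\tau)$ plus the mass of the type 3 deaths in $(t,\tau]$. Hence

$$\Lambda(\tau)\le-\pi\log\bar H(\tau)+(1-\pi)\log\frac{\bar H(\tau)+q(1-\theta)}{\bar H(\tau)}.$$

Again $\bar H(\tau)=\theta\{\gamma+q(1-\gamma)\}$. With $z=q(1-\gamma\theta)/(\gamma\theta)$, the right side equals

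$$-\pi\log(\gamma\theta)+(1-\pi)\log(1+z)-\log\{1+(1-\pi)z\}.$$

By concavity of the logarithm, this is at most $-\pi\log(\gamma\theta)$. □

**Proof of Theorem 4.** *Lower bound.* Fix $\theta$, and let $\pi$ be as in Lemma 5. Take one stratum with mean $\theta$ whose censoring time is $0^-$ with probability $1-\gamma$. Here $J_0\subset(0,\tau)$ and $J_1\subset(\tau,\infty)$ need not depend on $\varepsilon$. The law $Q$ of Lemma 3 can thus be fixed independently of $\varepsilon$, $M$ and $n$.

Under $Q$, deaths form the constant share $\gamma\pi$ of the exits in $[0,\tau]$, and $\bar H(\tau)=\gamma\theta$. So $Q$ is also generated by mutually independent $X$, $Y$ and $C$, where $Y$ and $C$ have smooth laws with survival functions $\bar H^{\gamma\pi}$ and $\bar H^{1-\gamma\pi}$ on $[0,\tau]$. A Kaplan–Meier consistent sequence therefore converges to $S_+(\theta)$ under $Q$. By Lemma 3,

$$\sup_{P\in\mathcal P(L,0)}E_P|\hat m_n(x_0)-m(x_0)|\ge E_Q\min\{1,|\hat m_n(x_0)-\theta|\}\longrightarrow|S_+(\theta)-\theta|.$$

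Censoring at $0^+$ changes the share to $\pi$ and the limit to $|\theta-S_-(\theta)|$. Taking the supremum over $\theta$ proves the lower bound.

*Upper bound.* Pool the cell of $x_0$. Let $\hat S$ be the Kaplan–Meier estimator from its $N$ observations, and put $\theta=m(x_0)$. On $[0,\tau]$, the pooled law is that of an independent censoring model with survival functions $S^*$ and $\bar H/S^*\ge\bar H$. For such a model, with censoring distribution $G^*$, Bitouzé *et al.* (1999) proved that

$$P\{\sqrt N\,\|(1-G^*)(\hat S-S^*)\|_\infty>z\}\le2.5\,e^{-2z^2+c_0z}\qquad(z>0),$$

where $c_0$ is an absolute constant.

Fix $\eta\in(0,1)$ and let $t^*=\sup\{t\le\tau:\bar H(t)\ge\eta\}$. Since $N\to\infty$ in probability, $E|\hat S(t^*)-S^*(t^*)|\to0$ uniformly over $\mathcal P(L,0)$.

Next, for $x$ in the cell, rescale the parts of $F(\cdot|x)$ on $[0,\tau]$ and $(\tau,\infty)$ to have masses $1-\theta$ and $\theta$. This changes the pooled law by at most $\varepsilon_M$ in total variation. If $\varepsilon_M\le\eta/2$, the formula for $\Lambda$ shows that the new Kaplan–Meier limit $\tilde S$ satisfies

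$$|\tilde S(t^*)-S^*(t^*)|\le c\,\varepsilon_M/\eta^2.$$

It remains to pass from $t^*$ to $\tau$. Let $S$ be the true pooled survival function. On $[0,\tau]$ we have $\gamma S\le\bar H\le S$ and $dH_1\ge-\gamma\,dS$. Hence $S^*\le S^\gamma\le(\bar H/\gamma)^\gamma$. If $t^*<\tau$, then $\bar H(t^*)=\eta$, so $S^*(t^*)\le(\eta/\gamma)^\gamma$. Both $\hat S$ and $\tilde S$ are nonnegative and nonincreasing. In either case, therefore,

$$E|\hat S(\tau)-\tilde S(\tau)|\le(\eta/\gamma)^\gamma+o(1)$$

uniformly. Lemma 5 gives $|\tilde S(\tau)-\theta|\le\beta(L)$, and we let $\eta\to0$. The estimator $\hat S(\tau)$ is Kaplan–Meier consistent, so its maximal risk tends to $\beta(L)$.

*Comparison.* The function $\xi(z)=-z\log z/(1-z)$ is strictly increasing on $(0,1)$. For $\theta=\sigma(-L/2)$ and $\theta'=\sigma(L/2)$,

$$-\log S_+(\theta)=e^{L/2}\xi(\gamma\theta)<e^{L/2}\xi(\gamma\theta')=-\log S_-(\theta').$$

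It follows that

$$2\beta(L)\ge S_+(\theta)-\theta+\theta'-S_-(\theta')>\theta'-\theta=\tanh(L/4).$$

Finally, $S_+(\theta)\to1$ as $L\to\infty$ for each fixed $\theta$, so $\beta(L)\to1$. □
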